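# Stochastic Hyperbolic PDEs Can Be Mean-Square Stable in $H^{1/4}$ and Unstable in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the mean-square exponential stability of boundary-controlled hyperbolic partial differential equations (PDEs) with Markov-jumping parameters depends on the Sobolev norm, and shows that it can. The system has $n$ distinct positive speeds, one negative speed and $C^1$ couplings, driven by a finite irreducible chain with constant rates. We associate with it a number $\gamma(s)$ computed from finite matrices. If the boundary reflections form a single cycle, the set of $s\in[0,1/2)$ for which the loop is stable in $H^s$ is either empty or exactly $\{\gamma(s)<1\}$. We then remove the boundary trace from a stabilizing nominal backstepping law. For constant reflections and no diagonal couplings, a jumping speed ratio along a reflection cycle allows a purely integral feedback to stabilize all data of bounded variation, for reflection gains up to an explicit value $g_c>1$. For a single cycle this threshold is exact, while the threshold is $1$ in $L^2$ and in every frozen mode.

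## I. Introduction

Traffic flows, canals and transmission lines are commonly described by first-order hyperbolic PDEs actuated at a boundary [2]. Backstepping stabilizes the linear models in finite time, for two equations [3] and for $n+1$ equations [4]. The resulting law is the sum of an integral of the state and a boundary trace that cancels the reflection at the actuator.

For Markov-jumping parameters, Wang et al. [5] and Zhang and Prieur [6] gave sufficient stability conditions as matrix inequalities. Auriol et al. [7] applied a nominal backstepping law to a $2\times2$ system. Zhang, Auriol and Yu [1] treated three positive speeds and one negative speed, and Zhang et al. [8] added an input delay to the $2\times2$ problem. All these results are stated in $L^2$.

The simulation in [1] starts from smooth data and lets only the negative speed jump, so the ratio of the speeds is random. Is mean-square decay from regular data the same property as mean-square stability in $L^2$? For a time-invariant linear system the Sobolev index plays no role, because the semigroup commutes with its generator. The question also bears on design. A deterministic $2\times2$ plant with reflection gain at least one cannot be exponentially stabilized by an integral feedback alone, since such a feedback is a compact perturbation (see [9], [10] for this mechanism). The same threshold limits delay-robust stabilization [11].

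The closest work we know is that of Bedrossian, Flynn and Punshon-Smith [12]. They prove mean-square decay in $H^{-\delta}$, for small $\delta$, of mean-zero scalars transported by suitable random volume-preserving maps of a closed manifold. Our sufficiency proof follows their general plan, which combines an averaged high-frequency contraction with decay in a weak norm. The tendency of random flows that do not preserve volume to concentrate mass is classical [13]. In boundary control, Coron and Nguyen [14] showed that stability conditions for quasilinear systems depend on the norm, and Bastin, Coron and Hayat [15] recovered robustness through viscosity. We know of no result in which random speeds move the reflection threshold through the choice of norm.

Under the standing assumptions of Section II, we obtain three results.

1. A loop that stabilizes data of bounded variation is stable in every $H^s$, $0\le s<1/2$, with $\gamma(s)<1$. For a single reflection cycle, such an $s$ must exist and the loop is stable for no other $s$ in this range. This case covers all $2\times2$ systems.
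2. Suppose that the nominal law of [1] is stabilizing and enlarges no reflection coefficient. Its trace term can then be replaced by a local average whenever the plant has $\gamma(s)<1$ for some $s\in[0,1/2)$. For a single cycle, this condition is necessary for any integral feedback with kernels of bounded variation.
3. For constant reflections and no diagonal couplings, a jumping speed ratio along a reflection cycle gives a strict contraction factor for $0<s<1/2$. This factor equals one at $s=0$.

For several cycles we prove sufficiency only.

Section II states the problem. Section III introduces the control laws and states the results. Section IV contains the proofs, and Section V evaluates the thresholds in examples.

## II. Problem Statement

For $(x,t)\in[0,1]\times\mathbb R^+$, consider

$$\mathbf w^+_t+\Lambda_i^+\mathbf w^+_x=\Sigma_i^{++}(x)\mathbf w^++\Sigma_i^{+-}(x)w^-,\tag{1}$$

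$$w^-_t-\mu^i w^-_x=\Sigma_i^{-+}(x)\mathbf w^+,\tag{2}$$

$$\mathbf w^+(0,t)=Q_iw^-(0,t),\qquad w^-(1,t)=R_i\mathbf w^+(1,t)+U(t),\tag{3}$$

where $i=X(t)$ is the current mode. We write $\mathbf w^+=(w_1,\dots,w_n)^{\mathsf T}$, $w^-=w_{n+1}$, $\Lambda_i^+=\operatorname{diag}_k(\lambda_k^i)$, $Q_i=(q_k^i)_k$ and $R_i=(\rho_k^i)_k$. The system of [1] has $n=3$. The full coupling matrix is denoted by $\Theta_i$, and the diagonal entries of $\Sigma_i^{++}$ by $\sigma_k^i$.

The following assumptions hold throughout.

- $X$ is an irreducible Markov chain on $\{1,\dots,r\}$ with constant generator $\mathcal G$ and stationary law $\pi$. The case $r=1$ is allowed.
- The speeds $\lambda_k^i,\mu^i$ lie in $[\underline v,\bar v]\subset(0,\infty)$, and $\lambda_1^i,\dots,\lambda_n^i$ are distinct for each $i$.
- The couplings are of class $C^1$.

We consider feedbacks that turn the last condition in (3) into

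$$w^-(1,t)=B_i\mathbf w^+(1,t)+\int_0^1F_i(x)\mathbf w(x,t)\,dx,\tag{4}$$

where $B_i=(b_k^i)_k$ and $F_i$ has bounded variation. A feedback $U=\int_0^1F_{X(t)}\mathbf w\,dx$ with such kernels is called *distributed*. It gives $B=R$.

The pair $(Q,B)$ has a *single cycle* if there is at most one $k$ for which both vectors $(q_k^i)_i$ and $(b_k^i)_i$ are nonzero. This places no restriction on the in-domain couplings.

Functions on $[0,1]$ are extended by zero. Let $\|f\|_{BV}$ be the total variation of the extension. For $0\le s<1/2$, we equip $H^s(0,1)$ with the norm

$$\|f\|_s^2=\frac1{2\pi}\int_{\mathbb R}|\xi|^{2s}|\hat f(\xi)|^2d\xi .$$

In this range $C_c^\infty(0,1)$ is dense in $H^s$, and $C^1$ functions and indicators of intervals are bounded multipliers, uniformly in the interval [16, Ch. 1]. The embedding $BV\subset H^s$ is compact, because $|\xi\hat f(\xi)|\le\|f\|_{BV}$.

**Definition 1.** Let $\mathbb E_i$ be the expectation given $X(0)=i$, and let $f=\mathbf w(\cdot,0)$. The loop is *stable in $H^s$* if there are $C,\zeta>0$ such that, for all $i$, $f$ and $t$,

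$$\mathbb E_i\|\mathbf w(t)\|_s^2\le Ce^{-\zeta t}\|f\|_s^2 .$$

It is *stable for $BV$ data* if, in the same sense,

$$\mathbb E_i\|\mathbf w(t)\|_{L^2}^2\le Ce^{-\zeta t}\|f\|_{BV}^2 .$$

The notion used in [1] is stability in $H^0=L^2$. Stability in any $H^s$, $0\le s<1/2$, implies stability for $BV$ data.

## III. Backstepping Controller Design

We first recall the nominal law and define a distributed version of it. We then prove a well-posedness lemma and state the main results.

### A. Nominal and distributed control laws

Fix a nominal mode, indexed by $0$. The backstepping transformation of [1], [4] is

$$\alpha=\mathbf w^+,\qquad \beta=w^--\int_0^x\big(\mathbf K_0(x,\xi)\mathbf w^+(\xi)+N_0(x,\xi)w^-(\xi)\big)d\xi .$$

We take its kernels to be $C^1$, as successive approximations give for $C^1$ couplings. With $F_0=(\mathbf K_0(1,\cdot),N_0(1,\cdot))$, the nominal law is

$$U=-R_0\mathbf w^+(1,t)+\int_0^1F_0\mathbf w\,dx.\tag{5}$$

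For $0<h\le1$, we replace the trace by an average of width $h$:

$$U_h=-R_0\int_0^{1/2}\frac{e^{-y/h}}h\,\mathbf w^+(1-y,t)\,dy+\int_0^1F_0\mathbf w\,dx.\tag{6}$$

This feedback is distributed and does not use the mode. It is a spatial counterpart of the filtered laws in [11], [17].

Stability of the nominal loop in $L^2$, which is the conclusion of the main theorem of [1], will be a hypothesis here. We do not use that theorem, and we check the hypothesis directly in two cases.

**Lemma 1.** *The loop closed by (5) is stable in $L^2$ if either*

*(i) $\Sigma_i^{-+}=0$ and $R_i=R_0$ for $i=0,\dots,r$, or*

*(ii) the parameters of every mode are within $\epsilon$ of the nominal ones in the supremum norm, with $\epsilon$ small enough.*

*Proof.* In case (i) the kernels vanish and $w^-(1,t)=0$. The state is therefore zero after time $2/\underline v$.

In case (ii) we use a mode-independent functional, as in [8]. Let $\vartheta=(\alpha,\beta)$. The target system computed in [1, Section IV-A] satisfies

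$$|\alpha_t+\Lambda_i^+\alpha_x|\le C\Big(|\vartheta|+\int_0^x|\vartheta|\Big),\qquad |\beta_t-\mu^i\beta_x|\le C\epsilon\big(|\alpha|+|\beta(0)|+\|\vartheta\|_{L^2}\big),$$

with $\alpha(0)=Q_i\beta(0)$ and $|\beta(1)|\le C\epsilon|\alpha(1)|$. For $a,c\ge1$, set $V=\int_0^1(e^{-cx}|\alpha|^2+ae^{cx}\beta^2)dx$. Integration by parts gives

$$\dot V\le-(c\underline v-C)V-\underline ve^{-c}|\alpha(1)|^2-(a\underline v-C)\beta(0)^2+C_{a,c}\,\epsilon\big(V+|\alpha(1)|^2+\beta(0)^2\big),$$

where $C$ is independent of $a$ and $c$. Choosing $a,c$ large and then $\epsilon$ small gives $\dot V\le -V$ in every mode. ∎

### B. Well-posedness and the principal part

We need estimates that are uniform in $h$. Write the condition at $x=1$ as

$$w^-(1,t)=\sum_k\int_{[0,1/2]}w_k(1-y,t)\,\omega_k^i(dy)+\int_0^1F_i\mathbf w\,dx.\tag{7}$$

There are two settings.

- (I) For a fixed loop (4), $\omega_k^i=b_k^i\delta_0$.
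- (II) For the family (6), $F_i=F_0$ and $\omega_k^i=\rho_k^i\delta_0-\rho_k^0h^{-1}e^{-y/h}dy$ on $[0,1/2]$.

Let $S(t)$ be the random solution operator, written $S_h(t)$ in setting (II). Its *principal part* $T(t)$ is the solution operator obtained by deleting $F_i$ from (7) and the off-diagonal entries from $\Theta_i$. Put

$$t_*=\frac1{4\bar v},\qquad \bar t=\frac2{\underline v},\qquad Z_t=C^{\,1+t+\mathsf n(t)},$$

where $\mathsf n(t)$ counts the jumps up to time $t$. Since $\mathsf n(t)$ is dominated by a Poisson variable, $Z_t$ has finite moments of every order.

**Lemma 2.** *Fix $s\in[0,1/2)$. For a constant $C$ independent of $h$, the operators $S(t)$ and $T(t)$ have norm at most $Z_t$ on $L^1$, $H^s$ and $BV$, and*

$$\|S(t)f-T(t)f\|_{BV}\le Z_t\|f\|_{L^1}.\tag{8}$$

*Along each sample path, $S_h(t)$ converges strongly on $H^s$, as $h\to0$, to the solution operator $S_{\rm nom}(t)$ of the loop closed by (5).*

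Estimate (8) is a quantitative version of the compactness result of [10].

*Proof.* First freeze the mode, drop its index, and let $t\le t_*$.

*Principal part.* Divide $w_k$ and $f_k$ by $a_k(x)=\exp\int_0^x\sigma_k/\lambda_k$, and set $\tilde\omega_k(dy)=a_k(1-y)\omega_k(dy)$. In these variables,

$$\begin{aligned}
(T(t)f)_k(x)&=\begin{cases}f_k(x-\lambda_kt),&x>\lambda_kt,\\ q_kf^-\big(\mu(t-x/\lambda_k)\big),&x<\lambda_kt,\end{cases}\\
(T(t)f)^-(x)&=\begin{cases}f^-(x+\mu t),&x<1-\mu t,\\ \sum_k(\tilde\omega_k*f_k)\big(1-\lambda_k(t-\tfrac{1-x}{\mu})\big),&x>1-\mu t.\end{cases}
\end{aligned}\tag{9}$$

The total variation of $\tilde\omega_k$ is bounded uniformly in $h$. Hence $T(t)$ is uniformly bounded on the three spaces.

*An $L^1$ estimate.* Let $[z]$ be the supremum of the $L^1$ norms of $z$ over the horizontal and vertical segments of $[0,1]\times[0,t_*]$. For a scalar transport equation, integration along characteristics bounds $[z]$ by a constant times the $L^1$ norms of the initial datum, the inflow and the source.

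Add an input $u(t)$ to (7) and write $\mathbf w=Tf+e+e'$. Both $e$ and $e'$ solve the diagonal transport equations with zero initial data. The function $e$ has zero inflow and sources $\sum_{c'\ne c}\Theta_{cc'}w_{c'}$. The function $e'$ has no source, and its inflows at $x=0$ and $x=1$ are

$$Qe^-(0,t),\qquad \sum_k\int e_k(1-y,t)\,\omega_k(dy)+\int_0^1F\mathbf w\,dx+u(t).\tag{10}$$

Since $e'$ travels a distance of at most $1/4$, it does not itself appear in (10). Successive approximations and Gronwall's inequality give a unique solution, with

$$[\mathbf w]+[e]\le C(\|f\|_{L^1}+\|u\|_{L^1}).\tag{11}$$

*Smoothing.* Let $u=0$, and let $f\in H^1$ satisfy the boundary conditions, so that $\mathbf w$ is $H^1$ in $(x,t)$. Denote the signed speeds by $v_c$ and set $\mathsf D_c=\partial_t+v_c\partial_x$. Then

$$(v_{c'}-v_c)\partial_t=v_{c'}\mathsf D_c-v_c\mathsf D_{c'},\qquad \mathsf D_{c'}w_{c'}=O(|\mathbf w|).$$

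It follows that

$$z_c=\partial_te_c-\sum_{c'\ne c}\frac{v_{c'}}{v_{c'}-v_c}\Theta_{cc'}w_{c'}$$

satisfies $\mathsf D_cz_c=\Theta_{cc}z_c+O(|\mathbf w|)$, with initial and inflow values $O(|\mathbf w|)$. Thus $[\partial_te]\le C\|f\|_{L^1}$. The equation for $e$ gives the same bound for $[\partial_xe]$.

Integration by parts in $x$ shows that $t\mapsto\int F\mathbf w\,dx$ has variation at most $C\|F\|_{BV}[\mathbf w]$. The inflows (10) therefore have $BV$ norm at most $C\|f\|_{L^1}$, and so do $e(\cdot,t)$ and $e'(\cdot,t)$. Density and lower semicontinuity of the variation give (8) for one step. The bounds on $S$ follow from $BV\subset H^s\subset L^1$.

For general $t$, cut $[0,t]$ into at most $1+t/t_*+\mathsf n(t)$ such steps and telescope the difference of the two products.

*Convergence.* Over one step, let $\mathbf w=S_{\rm nom}f$. The difference $S_hf-\mathbf w$ solves system (II) with zero initial data and input

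$$u=R_0\Big(\mathbf w^+(1,\cdot)-\int_0^{1/2}h^{-1}e^{-y/h}\mathbf w^+(1-y,\cdot)\,dy\Big).$$

The map $x\mapsto\mathbf w(x,\cdot)$ is continuous into $L^1$, so $u\to0$ in $L^1$. By (11), $S_h\to S_{\rm nom}$ strongly on $L^1$, and this passes to finite products. For $f\in BV$, the functions $S_h(t)f$ are bounded in $BV$, so they also converge in $H^s$. Density of $BV$ in $H^s$ completes the proof. ∎

### C. Mean-square exponential stabilization

A pulse keeps its width inside a channel, even when the speed jumps. A reflection at $x=0$ into channel $k$ multiplies the width by $d_k^i=\lambda_k^i/\mu^i$, and a reflection at $x=1$ divides it by the current value of this ratio. A dilation by $J$ multiplies $\|\cdot\|_s^2$ by $J^{1-2s}$.

To record these effects, define the $r\times r$ matrices

$$M=\operatorname{diag}_i(\mu^i),\quad L_k=\operatorname{diag}_i(\lambda_k^i),\quad D_k=L_kM^{-1},\quad P_-=e^{M^{-1}\mathcal G},$$

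and $P_k=Y_k(1)$, where

$$Y_k'=Y_kL_k^{-1}\big(\mathcal G+2\operatorname{diag}_i\sigma_k^i(x)\big),\qquad Y_k(0)=I.$$

Consider a characteristic that enters channel $k$ in mode $i$. Indexed by its position, the mode is a Markov chain with generator $L_k^{-1}\mathcal G$. By the Feynman–Kac formula, $(P_k)_{ij}$ is the expectation of $\exp(2\int\sigma_k\,dt)$ times the indicator that it leaves in mode $j$. The matrix $P_-$ plays the same role for the negative channel. All entries of $P_k$ and $P_-$ are positive.

One round trip through channel $k$ is described by

$$\Gamma_k(s)=P_-\operatorname{diag}_i\big((q_k^i)^2\big)\,D_k^{1-2s}\,P_k\operatorname{diag}_i\big((b_k^i)^2\big)\,D_k^{2s-1}.$$

With $\operatorname{spr}$ denoting the spectral radius, set

$$\gamma_B(s)=\inf\Big\{\operatorname{spr}\sum_kp_k^{-1}\Gamma_k(s):\ p_k>0,\ \sum_kp_k=1\Big\}.\tag{12}$$

The set $\{s\in\mathbb R:\gamma_B(s)<1\}$ is open. For a single cycle through channel $k$, we have simply $\gamma_B(s)=\operatorname{spr}\Gamma_k(s)$.

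**Theorem 1.** *Consider a loop (4), and let $s\in[0,1/2)$.*

*(a) If the loop is stable for $BV$ data and $\gamma_B(s)<1$, then it is stable in $H^s$.*

*(b) Suppose that $(Q,B)$ has a single cycle. Stability in $H^s$ implies $\gamma_B(s)<1$. Stability for $BV$ data implies $\gamma_B(s')<1$ for some $s'\in(0,1/2)$.*

**Theorem 2.** *Suppose that the loop closed by (5) is stable in $L^2$ and that*

$$|\rho_k^i-\rho_k^0|\le|\rho_k^i|\quad\text{for all }i,k.\tag{13}$$

*If $\mathcal I=\{s\in[0,1/2):\gamma_R(s)<1\}$ is nonempty, then for all small $h$ the loop closed by (6) is stable for $BV$ data and in every $H^s$ with $s\in\mathcal I$.*

*If $\mathcal I$ is empty and $(Q,R)$ has a single cycle, then no distributed feedback, even a mode-dependent one, makes the loop stable for $BV$ data.*

**Theorem 3.** *Suppose that $Q$ and $R$ do not jump, that all $\sigma_k^i$ vanish, and that $g=\sum_k|\rho_kq_k|>0$. Set $p_k=|\rho_kq_k|/g$ and*

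$$\chi(s)=\operatorname{spr}\sum_kp_kP_-D_k^{1-2s}P_kD_k^{2s-1}.$$

*Then $\gamma_R\le g^2\chi$, with equality for a single cycle, and the following hold.*

*(a) $\chi(0)=\chi(1/2)=1$. If $\lambda_k^i/\mu^i$ depends on $i$ for some $k$ with $p_k>0$, then $\chi<1$ on $(0,1/2)$. Otherwise $\chi\equiv1$.*

*(b) For a single cycle and a reversible chain, $\chi$ is minimal at $s=1/4$.*

*(c) If $\mathcal G$ is replaced by $N\mathcal G$ and $N\to\infty$, then*

$$\chi(1/4)\longrightarrow\sum_kp_k\frac{(\mathbb E_\pi\sqrt{\lambda_k\mu})^2}{\mathbb E_\pi\lambda_k\;\mathbb E_\pi\mu}.\tag{14}$$

**Corollary 1.** *In the setting of Theorem 3, suppose that $R_0=R$, that the nominal loop is stable in $L^2$, and that $\lambda_k^i/\mu^i$ depends on $i$ for some $k$ with $p_k>0$. Then*

$$g_c=\Big(\min_{[0,1/2]}\chi\Big)^{-1/2}>1,$$

*and for $g<g_c$ and small $h$, the loop closed by (6) is stable for $BV$ data. For a single cycle, the following also hold.*

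*(i) Some distributed feedback gives stability for $BV$ data if and only if $g<g_c$. Some distributed feedback gives stability in $L^2$ if and only if $g<1$.*

*(ii) Let $1<g<g_c$ and let $h$ be small. No frozen mode of the loop closed by (6) is stable for $BV$ data, and $\sup_t\mathbb E_i\|\mathbf w(t)\|_{L^2}^2=\infty$ for some $i$ and some $f\in L^2$. If the chain is reversible, the same loop is stable in $H^{1/4}$.*

## IV. Lyapunov Analysis

We first bound the energy carried by high frequencies, which yields the sufficient conditions. The necessary conditions come from a converse Lyapunov functional evaluated on narrow pulses.

### A. Energy at high frequencies

**Lemma 3.** *Let $s\in[0,1/2)$, $\gamma_B(s)<1$ and $\varepsilon>0$. In setting (I), for every sufficiently large $t$, every $i$ and every sequence $f_m\rightharpoonup0$ in $H^s$,*

$$\limsup_m\mathbb E_i\|S(t)f_m\|_s^2\le\varepsilon\limsup_m\|f_m\|_s^2.\tag{15}$$

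*If $B=R$, $s>0$ and (13) holds, the same is true in setting (II) for $S_{h_m}(t)$, for any sequence $h_m\to0$.*

*Proof.* If $s>0$, then $f_m\to0$ in $L^2$. If $s=0$, then $S(t)-T(t)$ is compact on $L^2$ for each sample path. In both cases, (8) and dominated convergence allow us to replace $S$ by $T$.

*Step 1: energy measures.* We use a simple form of defect measures [18]. Let $(u_m)$ be bounded in $H^s(\mathbb R)$, supported in a fixed bounded set, and convergent to zero in $L^2$ if $s>0$. Along a subsequence there is a finite measure $\nu[u]$ such that

$$\|\varphi u_m\|_s^2\to\int\varphi^2\,d\nu[u]\qquad\text{for all }\varphi\in C_c^2(\mathbb R).\tag{16}$$

For $s=0$, take a weak limit of $u_m^2dx$. For $s>0$, use the identity

$$\|u\|_s^2=c_s\iint\frac{|u(x)-u(y)|^2}{|x-y|^{1+2s}}\,dx\,dy$$

and take a vague limit of the $x$-marginals. Then (16) holds because the extra term $(\varphi(x)-\varphi(y))u_m(y)$ has norm $O(\|u_m\|_{L^2})$ in this double integral.

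By (16), the mass of $\nu[u]$ is $\lim\|u_m\|_s^2$, and sequences that agree on an open set have the same measure there. Passing to further subsequences when needed, we have the following rules.

1. For $a\in C^2$, $\nu[au]=a^2\nu[u]$. For an invertible affine map $\psi$, $\nu[u\circ\psi^{-1}]=|\psi'|^{1-2s}\psi_*\nu[u]$.
2. For a positive probability vector $p$, the Cauchy–Schwarz inequality gives $\nu[\sum_ku^k]\le\sum_kp_k^{-1}\nu[u^k]$.
3. For an interval $I$, $\nu[1_Iu]\le C\nu[u]$, because $1_I$ is a bounded multiplier that commutes with $\varphi$.
4. Let $\omega_m$ be measures on $[0,1/2]$ with $\int y\,|\omega_m|(dy)\to0$ and $\limsup\|\hat\omega_m\|_\infty\le b$. Then $\nu[\omega*u]\le b^2\nu[u]$.

Rule 4 follows from Plancherel's theorem and the identity

$$\varphi\,(\omega_m*u_m)-\omega_m*(\varphi u_m)=\int\big(\varphi-\varphi(\cdot-y)\big)u_m(\cdot-y)\,\omega_m(dy),$$

whose right side has $H^s$ norm $O(\int y\,|\omega_m|(dy))$.

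Rule 4 applies to $\tilde\omega_k$ in (9) with $b=a_k(1)|b_k^i|$. This is clear in setting (I). In setting (II), $\tilde\omega_k-a_k(1)\omega_k^i$ has total variation $O(h)$, and (13) gives

$$|\hat\omega_k^i(\xi)|\le\Big(\frac{(\rho_k^i-\rho_k^0)^2+h^2\xi^2(\rho_k^i)^2}{1+h^2\xi^2}\Big)^{1/2}+|\rho_k^0|e^{-1/(2h)}\le|\rho_k^i|+o(1).$$

*Step 2: transport of the measures.* Choose $p$ such that $\Gamma=\sum_kp_k^{-1}\Gamma_k(s)$ has spectral radius less than one. Pass to a deterministic subsequence that attains the upper limit on the left of (15) and along which every component of $f_m$ has an energy measure. Together these form a measure $\nu$ on $n+1$ copies of $[0,1]$.

Let weighted particles move along the characteristics, with $j$ denoting the current mode.

- In channel $k\le n$, the weight grows at rate $2\sigma_k^j(x)$. In the negative channel it is constant.
- At $x=0$, a particle splits into one particle for each channel $k\le n$, with weight multiplied by $(q_k^j)^2(d_k^j)^{1-2s}$.
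- At $x=1$, a particle passes from channel $k$ to the negative channel, with weight multiplied by $p_k^{-1}(b_k^j)^2(d_k^j)^{2s-1}$.

Apply rules 1–4 to one step (9), and suppose that no atom of the measure reaches the boundary exactly at the end of the step. Away from the endpoints of the intervals in (9), rules 1, 2 and 4 bound the new measure by the image of the old one under the particle motion. At those endpoints, rules 2 and 3 give the same bound up to a factor $C$. This factor affects only atoms that lay on the boundary at the start of the step.

The measure $\nu$ has countably many atoms, and its images have atoms only at their descendants. Almost surely, none of these descendants is on the boundary at a jump time. Indeed, given the past up to the previous jump, the times at which this could occur form a countable set, while the next jump time has a density.

Fix such a sample path. Partition $[0,t]$ into steps of length at most $\min(t_*,1)$ with constant mode, so that no descendant of an atom is on the boundary at an interior partition time. The factor $C$ then occurs only in the first step. For the last step, which begins at some $t'\ge t-1$, use the operator bound of Lemma 2. We obtain

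$$\limsup_m\|T(t)f_m\|_s^2\le C\int W_{t'}(z)\,\nu(dz),\tag{17}$$

where $W_{t'}(z)$ is the total weight at time $t'$ descending from a unit particle at $z$. The constant is independent of $t$ and of the path. The subsequences used for a fixed path do not affect the right side of (17), so they can be taken within one that attains the left side.

*Step 3: expectation.* Let $\mathcal W_N(z)$ be the sum of the weights of the descendants of $z$, each taken just after its $N$th reflection at $x=1$. Along a line of descent, the first such reflection occurs by time $\bar t$, and successive ones are at most $\bar t$ apart. Between them the total weight grows by at most a constant factor. For large $t$, therefore,

$$W_{t'}(z)\le C\sum_{N\ge(t-1)/\bar t-1}\mathcal W_N(z).$$

The strong Markov property, applied along each line of descent, gives $\mathbb E_i\mathcal W_N(z)\le C\|\Gamma^{N-1}\|$. The expectation of the last sum thus tends to zero as $t\to\infty$, uniformly in $z$. Since $\|T(t)f_m\|_s\le Z_t\|f_m\|_s$, the reverse Fatou lemma and (17) give (15). ∎

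### B. Proof of Theorem 1(a)

Choose a sequence of $C_c^\infty$ functions that is dense in $H^s$, and let $\Pi_N$ be the $H^s$-orthogonal projection onto the span of the first $N$. Each $\Pi_N$ extends to a bounded operator from $L^2$ to $BV$. If $\|f_N\|_s\le1$, then $(I-\Pi_N)f_N\rightharpoonup0$. Lemma 3 therefore provides a time $\Delta$ and a projection $\Pi=\Pi_N$ such that

$$\mathbb E_i\|S(\Delta)(I-\Pi)f\|_s^2\le\tfrac14\|f\|_s^2\qquad\text{for all }i,f.$$

For a random operator $A$ determined by the chain on a time interval, put

$$|A|_*=\max_i\sup_{\|f\|_s\le1}\big(\mathbb E_i\|Af\|_s^2\big)^{1/2},$$

where $i$ is the mode at the start of the interval. By the Markov property, this norm is submultiplicative over consecutive intervals.

Let $S^{(j)}$ be the solution operator on $[(j-1)\Delta,j\Delta]$. Write $S^{(j)}=H_j+S^{(j)}\Pi$, so that $|H_j|_*\le1/2$. Expand the product according to the first and last factors in which $\Pi$ is chosen:

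$$S(m\Delta)=H_m\cdots H_1+\sum_{1\le a\le b\le m}H_m\cdots H_{b+1}\,S^{(b)}\,\Xi_{ab}\,H_{a-1}\cdots H_1 .$$

Here $\Xi_{aa}=\Pi$, and $\Xi_{ab}=\Pi S^{(b-1)}\cdots S^{(a)}\Pi$ for $a<b$. Stability for $BV$ data gives $|\Xi_{ab}|_*\le Ce^{-\zeta(b-a)\Delta/2}$. Hence

$$|S(m\Delta)|_*\le Cm^2\max\big(\tfrac12,\,e^{-\zeta\Delta/2}\big)^m .$$

Lemma 2 covers the intermediate times. ∎

### C. A converse Lyapunov functional and the proof of Theorem 1(b)

If all $\Gamma_k$ vanish, there is nothing to prove. Otherwise let $k$ be the channel of the cycle. We treat both assertions together by assuming

$$\mathbb E_i\|\mathbf w(t)\|_s^2\le Ce^{-2\zeta t}\|f\|_Y^2,$$

where either $Y=H^s$ and $s_Y=s$, or $Y=BV$, $s=0$ and $s_Y=1/2$. We will find $s'\in[s,s_Y]$ with $\gamma_B(s')<1$. In the second case, openness then allows $s'\in(0,1/2)$.

*Step 1: the functional.* Define

$$V_i(f)=\mathbb E_i\int_0^\infty e^{\zeta t}\|w^-(t)\|_s^2\,dt\le C\|f\|_Y^2 .$$

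Its square root is a seminorm. For a bounded stopping time $\tau$, the strong Markov property gives

$$V_i(f)\ge\mathbb E_i\big[e^{\zeta\tau}V_{X(\tau)}(S(\tau)f)\big].\tag{18}$$

Suppose that $f'$ is supported in positive channels $k'$ with $b_{k'}^j=0$ for all $j$. Then $T(t)f'$ has no negative component and vanishes at time $\bar t$. Using (8) up to time $\bar t$ and the bound on $V$ afterwards, we get

$$V_i(f')\le C\|f'\|_{L^1}^2.\tag{19}$$

Fix a nonzero even function $\phi\in C_c^\infty(-1,1)$. Let $f_\ell$ have negative component $\phi((x-\frac12)/\ell)$ and no other component. The vector $\eta(\ell)=(V_i(f_\ell))_i$ depends continuously on $\ell$, and for small $\ell$,

$$c\,\ell^{1-2s}\le\eta_i(\ell)\le C\ell^{1-2s_Y}.\tag{20}$$

The upper bound follows by scaling. For the lower bound, note that $T(t)f_\ell$ is a translate of $f_\ell$ for $t\le t_*$, while the error in (8) is $O(Z_{t_*}\ell)$.

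*Step 2: one round trip.* Follow the center of the pulse. It reaches $x=0$ at a time $\tau_0$, crosses channel $k$, reaches $x=1$ at a time $\tau_1$, and returns to $x=1/2$ at a stopping time $\tau\in[2/\bar v,\bar t\,]$. Set

$$J=\frac{d_k^{X(\tau_0)}}{d_k^{X(\tau_1)}},\qquad a=q_k^{X(\tau_0)}\,b_k^{X(\tau_1)}\exp\int_{\tau_0}^{\tau_1}\sigma_k\,dt,$$

where the integral is taken along this characteristic.

Let $\mathcal A_\ell$ be the event that no jump occurs within $C_1\ell$ of $\tau_0$ or $\tau_1$, with $C_1$ large enough that the whole pulse is reflected during these windows. Almost surely no jump occurs exactly at $\tau_0$ or $\tau_1$, so $1_{\mathcal A_\ell}\to1$ as $\ell\to0$.

On $\mathcal A_\ell$, the negative component of $T(\tau)f_\ell$ is that of $f_{J\ell}$ times a uniformly Lipschitz function equal to $a$ at $x=1/2$. Replacing this function by $a$ costs $O(\ell)$ in $BV$. By the single-cycle assumption, the remaining components lie in channels that are never reflected at $x=1$, and they have $L^1$ norm $O(\ell)$. From (8), (19) and (20), we obtain on $\mathcal A_\ell$

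$$V_j(S(\tau)f_\ell)^{1/2}\ge|a|\,\eta_j(J\ell)^{1/2}-CZ_{\bar t}\,\ell\ge\big(|a|-CZ_{\bar t}\,\ell^{1/2}\big)\,\eta_j(J\ell)^{1/2}.$$

The variable $J$ takes finitely many values $z$. Define $(A_z)_{ij}=\mathbb E_i[a^2\,1_{\{J=z,\,X(\tau)=j\}}]$, and fix $1<\kappa<e^{2\zeta/\bar v}$. By (18) and dominated convergence, there is $\ell_0>0$ such that, componentwise,

$$\eta(\ell)\ge\kappa\sum_zA_z\,\eta(z\ell),\qquad 0<\ell\le\ell_0.\tag{21}$$

Let $\mathsf A(\theta)=\sum_zz^\theta A_z$ and $P_-^{1/2}=e^{M^{-1}\mathcal G/2}$. Then

$$\mathsf A(\theta)=P_-^{1/2}\operatorname{diag}_i\big((q_k^i)^2\big)D_k^\theta\,P_k\operatorname{diag}_i\big((b_k^i)^2\big)D_k^{-\theta}\,P_-^{1/2}.$$

This matrix has positive entries, and its spectral radius is $\gamma_B\big(\frac{1-\theta}2\big)$.

*Step 3: the exponent.* As in criticality theory, we turn the positive supersolution (21) into a spectral bound. Let

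$$\theta=-\limsup_{N\to\infty}\frac1N\log\int_{-N-1}^{-N}|\eta(e^u)|\,du .$$

By (20), $\theta\in[1-2s_Y,\,1-2s]$. Put $y(u)=e^{-\theta u}\eta(e^u)$ and $u_0=\log\ell_0$. Inequality (21) becomes

$$y(u)\ge\kappa\sum_zz^\theta A_z\,y(u+\log z),\qquad u\le u_0.\tag{22}$$

Fix $\epsilon>0$. By the choice of $\theta$, the nonnegative vectors

$$y_N=\int_{-\infty}^{u_0}e^{-\epsilon|u+N|}y(u)\,du$$

are finite, and $|y_N|\ge e^{-\epsilon N/2}$ for infinitely many $N$. Integrate (22) against the same weight. With $K=\max_z|\log z|$, a change of variables gives

$$y_N\ge\kappa e^{-\epsilon K}\mathsf A(\theta)\,y_N-O(e^{-\epsilon N}),$$

where the last term comes from a bounded neighborhood of $u_0$. Multiply by a positive left Perron vector of $\mathsf A(\theta)$. Let $N\to\infty$ along the above subsequence, and then let $\epsilon\to0$. This gives $\operatorname{spr}\mathsf A(\theta)\le1/\kappa<1$, so $s'=(1-\theta)/2$ has the required properties. ∎

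**Remark 1.** Suppose only that $\mathbb E_i\|\mathbf w(t)\|_{L^2}^2\le C\|f\|_{L^2}^2$ for all $t$. The proof then applies with $Y=L^2$, any $\zeta<0$ in the definition of $V$, and any positive $\kappa<e^{\zeta\bar t}$. Letting $\zeta\to0$ gives $\gamma_B(0)\le1$.

### D. Proof of Theorem 2

By openness, choose $s\in\mathcal I$ with $s>0$. Condition (13) and the monotonicity of the spectral radius on nonnegative matrices give $\gamma_{R-R_0}(s)\le\gamma_R(s)<1$. The nominal loop is therefore stable in $H^s$ by Theorem 1(a). Fix $t$ so large that $|S_{\rm nom}(t)|_*\le1/4$ and that Lemma 3 holds in setting (II) with $\varepsilon=1/16$.

We claim that $|S_h(t)|_*\le3/4$ for all small $h$. Otherwise there are a mode $i$, numbers $h_m\to0$ and unit vectors $f_m\rightharpoonup f$ in $H^s$ such that

$$\big(\mathbb E_i\|S_{h_m}(t)f_m\|_s^2\big)^{1/2}>\tfrac34 .$$

Weak convergence in a Hilbert space gives $\|f\|_s\le1$ and $\limsup\|f_m-f\|_s\le1$. By Lemma 2 and dominated convergence,

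$$\lim_m\big(\mathbb E_i\|S_{h_m}(t)f\|_s^2\big)^{1/2}\le\tfrac14 .$$

By Lemma 3,

$$\limsup_m\big(\mathbb E_i\|S_{h_m}(t)(f_m-f)\|_s^2\big)^{1/2}\le\tfrac14 .$$

These three inequalities contradict Minkowski's inequality, which proves the claim.

Submultiplicativity now gives stability in $H^s$, and hence for $BV$ data. For fixed $h$, the loop has the form (4) with $B=R$. Theorem 1(a) therefore extends its stability to every index in $\mathcal I$.

The last assertion of the theorem is Theorem 1(b) with $B=R$. ∎

### E. Proof of Theorem 3 and Corollary 1

Use the weights $p_k=|\rho_kq_k|/g$ in (12), approximating any zero weights by positive ones. This gives $\gamma_R\le g^2\chi$, with equality for a single cycle. Put $\theta=1-2s$ and

$$A(\theta)=\sum_kp_kP_-D_k^\theta P_kD_k^{-\theta},\qquad A(\theta)_{ij}=\sum_{k,l}p_k(P_-)_{il}(P_k)_{lj}\big(d_k^l/d_k^j\big)^\theta.$$

*(a)* The matrix $A(0)$ is stochastic, so $\chi(1/2)=1$. Since $\pi\mathcal G=0$, we have $\pi MP_-=\pi M$ and $\pi L_kP_k=\pi L_k$. Hence $\pi MA(1)=\pi M$, and $\chi(0)=1$.

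If all ratios with $p_k>0$ are constant, then $A(\theta)=A(0)$. Otherwise, for each $j$, the numbers $d_k^l/d_k^j$ with $p_k>0$ take the value $1$ and at least one other value. Hölder's inequality is then strict:

$$A(\theta)_{ij}<A(0)_{ij}^{1-\theta}A(1)_{ij}^\theta,\qquad0<\theta<1.$$

Let $u>0$ satisfy $A(1)u=u$. A second use of Hölder's inequality gives $\sum_jA(\theta)_{ij}u_j^\theta<u_i^\theta$ for every $i$. Thus $\operatorname{spr}A(\theta)<1$.

*(b)* The same argument between any two exponents shows that $\log\chi$ is convex, which is Kingman's theorem [19]. For a reversible chain, $\operatorname{diag}(\pi)MP_-$ and $\operatorname{diag}(\pi)L_kP_k$ are symmetric. For a single cycle, $A(\theta)^{\mathsf T}$ is therefore similar to $D_k^{1-\theta}P_kD_k^{\theta-1}P_-$, which has the same spectrum as $A(1-\theta)$. Thus $\chi(s)=\chi(1/2-s)$, and convexity places the minimum at $1/4$.

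*(c)* As $N\to\infty$, we have $P_-\to\mathbf 1\pi M/\mathbb E_\pi\mu$ and $P_k\to\mathbf 1\pi L_k/\mathbb E_\pi\lambda_k$. The limit of $A(1/2)$ has rank one, and its trace is the right side of (14). This proves Theorem 3.

In Corollary 1, condition (13) holds because $R_0=R$. The first assertion and (i) follow from Theorems 1–3, since $\gamma_R(0)=g^2$ for a single cycle.

For (ii), a frozen mode is the case $r=1$, where $\gamma_R\equiv g^2>1$, so Theorem 1(b) applies. By Remark 1, the operators $f\mapsto S(t)f$ from $L^2$ to the square-integrable $L^2$-valued random variables are not uniformly bounded for some initial mode. The Banach–Steinhaus theorem provides the datum $f$. Finally, for a reversible chain, $\gamma_R(1/4)=g^2/g_c^2<1$, and Theorem 2 gives stability in $H^{1/4}$. ∎

## V. Numerical Examples

The values below are evaluations of the formulas above. As in the simulation of [1], only the negative speed jumps.

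**Two modes.** Take $n=1$, $\lambda_1=1$ and $\mu\in\{1,9\}$, with both transition rates equal to $3$, constant reflections and no in-domain couplings. The nominal loop is stable by Lemma 1(i), and the chain is reversible. The second eigenvalues of $P_-$ and $P_1$ are $e_1=e^{-10/3}$ and $e_2=e^{-6}$, and the limit (14) equals $4/5$. Computing the trace and determinant of $A(1/2)$ shows that $\chi(1/4)$ is the larger root of

$$(z-e_1)(z-e_2)=\tfrac45(1-e_1)(1-e_2)\,z .$$

Thus $\chi(1/4)\approx0.8076$ and $g_c\approx1.113$. For $g=1.1$ and small $h$, the law (6) gives stability in $H^{1/4}$, and every solution with $BV$ data decays exponentially in mean square. Neither frozen mode is stable, and some $L^2$ datum has unbounded mean-square energy.

**Large jumps.** In the same plant, let $\mu$ take the values $1$ and $L$ with stationary probabilities $1-p$ and $p$. The limit (14) is

$$\frac{(1-p+p\sqrt L)^2}{1-p+pL},$$

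which tends to $p$ as $L\to\infty$. Every reflection gain therefore lies below $g_c$ for a suitable two-mode chain.

**Small jumps.** With constant positive speeds, the inverse square root of (14) is $\sqrt{\mathbb E_\pi\mu}/\mathbb E_\pi\sqrt\mu$ for every $n$. To leading order this equals $1+\operatorname{Var}_\pi\mu/(8(\mathbb E_\pi\mu)^2)$. For the five speeds used in [1], with their initial probabilities taken as $\pi$, it is about $1.0004$. The improvement is thus of second order in the size of the jumps.

## VI. Conclusions

For linear hyperbolic PDEs with Markov-jumping speeds, mean-square decay from all $BV$ data does not imply mean-square stability in $L^2$. For a single reflection cycle, once $BV$ data decay, the spectral radius of one $r\times r$ matrix identifies the spaces $H^s$, $0\le s<1/2$, in which the loop is stable. Under the hypotheses of Theorem 2, it also decides whether the trace term of the backstepping law can be removed. For several cycles our condition is only sufficient, because it bounds the interference between channels by the Cauchy–Schwarz inequality. We have not determined the exact threshold in that case, nor treated time-dependent transition rates.
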